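# One Value per Round Suffices: Tight Competitive Ratios for Metrical Task Systems with Value Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm for metrical task systems (MTS) can be optimal if, in every round, it is told the optimal remaining cost of every state. We determine how much of this power survives when it may ask for only $m$ such values per round, at states of its choice. On spaces with $n$ states, the optimal randomized competitive ratio is $\Theta(\log^2(2n/m))$ for every $1\le m\le n$. On spaces of doubling dimension $k$, a single value per round gives ratio $O(k^3)$, whatever the number of states, the aspect ratio, and the horizon. The cubic dependence is optimal, even with $2^{k/2}$ values per round. With $(2/\varepsilon)^{O(k)}$ values per round, the ratio falls to $1+\varepsilon$. The guarantees for doubling spaces degrade linearly with prediction error and need only differences of values.

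## 1 Introduction

In a metrical task system, an algorithm moves through a metric space while tasks arrive online. It pays for its movement and for serving each task at its current state (Borodin et al., 1992). Without information about the future, the randomized competitive ratio on $n$ states is $\Theta(\log^2 n)$ in the worst case. It is $\Omega(\log n)$ on every space, including the line (Bubeck et al., 2021; 2023).

Coester et al. (2026) proposed to predict the *canonical dual values*, which give the optimal remaining cost from each state. A full table has $n$ entries per round, and state spaces are often large. Li et al. (2026) therefore keep the values only at $m$ fixed *landmarks*, and ask how performance depends on $m$. With exact values, their excess cost over $T$ rounds is at most $2(T-1)$ times the covering radius of the landmarks. They show that this order is unavoidable for sparse fixed landmarks on a line, and they leave adaptive queries open.

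An excess proportional to $T$ gives no competitive ratio, because the optimum need not grow with $T$. For a small number of values, no ratio better than the prediction-free one was known, to our knowledge. This leads to our question:

> *What competitive ratio can be achieved with $m$ values per round, if the algorithm decides where to look?*

**Our contributions.**

- **One value per round.** On every space of doubling dimension at most $k$, one query per round gives
$$\mathbb E[\mathrm{ALG}]\le O(k^3)\,(\mathrm{OPT}+\mathbb E[\eta]),$$
where $\eta$ is the total error of the answers (Theorem 4). On the line, the ratio is an absolute constant.
- **Near-optimal cost.** With $(2/\varepsilon)^{O(k)}$ queries per round, the expected cost is at most $(1+\varepsilon)(\mathrm{OPT}+2\mathbb E[\eta])$ (Theorem 2). This number of queries is optimal up to the constant in the exponent (Proposition 9).
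- **The full tradeoff on general metrics.** With $m$ exact values per round, the optimal ratio on $n$ states is $\Theta(\log^2(2n/m))$ (Theorems 6 and 8). Thus $n^{0.99}$ adaptive queries per round improve the worst case by at most a constant factor.
- **A matching bound in the dimension.** With $m\le 2^k$ exact values per round, the worst-case ratio is $\Omega((k-\log_2m)^3)$ (Theorem 8). With fixed landmarks, it is unbounded even in constant dimension (Proposition 9).

## 2 Problem Setup

**Metrical task systems.** Let $(M,d)$ be a finite metric space with initial state $s_0$. In round $t=1,\dots,T$, the algorithm sees a task $c_t:M\to\mathbb R_{\ge0}$, picks $s_t$, and pays $d(s_{t-1},s_t)+c_t(s_t)$. The tasks are fixed in advance. We let algorithms make extra moves between tasks, since omitting such moves cannot increase the cost.

An algorithm is $\alpha$-competitive if its expected cost is at most $\alpha\,\mathrm{OPT}$ plus a constant independent of the tasks and of $T$. Our lower bounds allow this constant. Our upper bounds do not need it.

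Write $B(x,r)$ for the closed ball. The space has *doubling dimension at most* $k$, where $k\ge1$, if every ball can be covered by at most $2^k$ balls of half its radius.

**Canonical dual values.** Let $w_t(x)$ be the least cost of serving $c_{t+1},\dots,c_T$ from $x$. Then $w_T\equiv0$ and $w_0(s_0)=\mathrm{OPT}$. Each $w_t$ is $1$-Lipschitz. Deleting a task never increases an optimal cost, so $w_t(x)$ is nonincreasing in $t$.

**Prediction access model.** After seeing $c_t$ and before serving it, the algorithm may query at most $m$ states. We use the two interfaces of Li et al. (2026).

- A *Raw* query at $x$ returns an estimate of $w_t(x)$.
- A *Relative* query returns an estimate of $w_t(x)-w_t(s)$, for an anchor $s$ chosen by the algorithm. We count numbers received, so the anchor is not counted.

Let $\delta_t$ be the largest absolute error of an answer in round $t$, and let $\eta=\sum_t\delta_t$. Errors may depend on everything that has happened so far. Our algorithms choose all queries of a round at once. Our lower bounds allow each query to depend on all earlier answers.

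**Checkpoints.** A *checkpoint* is a pair $(u,s)$ of a time and a state. Its value is $\Phi=w_u(s)$. For $t>u$, let $W_t(x)$ be the least cost of starting at $s$, serving $c_{u+1},\dots,c_t$, and then moving to $x$. Put $R_t=\min_xW_t(x)$. Both can be computed without predictions.

The function $W_t$ is $1$-Lipschitz and nondecreasing in $t$, and $W_t(x)\ge d(s,x)$. Hence $W_t(s)\le2R_t$. Since $\Phi\le W_t(s)+w_t(s)$,
$$\Phi-2R_t\le w_t(s)\le\Phi.\tag{1}$$
For the analysis, fix an optimal path $X_u=s,X_{u+1},\dots,X_T$ from the checkpoint, and let $V_t$ be its cost through round $t$. Then
$$\max\{R_t,d(s,X_t)\}\le W_t(X_t)\le V_t,\qquad w_t(X_t)=\Phi-V_t.\tag{2}$$

**Algorithms without predictions.** We use one external result.

**Fact** (Bubeck et al., 2021, Theorems 1.3 and 4.2, with the embedding of Fakcharoenphol et al., 2004). *On any $N$-point metric of diameter $D$, some randomized online algorithm has expected cost $O(\log^2(2N))(\mathrm{OPT}+D)$ on every task sequence. On an ultrametric, the factor improves to $O(\log(2N))$.*

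## 3 Compressing to One Value per Round

In this section $M$ has doubling dimension at most $k$. We use queries to find a new checkpoint whose drop in value pays for reaching it. For $0<\theta\le1/2$, define
$$\operatorname{gain}_t(x)=\Phi-w_t(x)-(1-\theta)W_t(x).$$
By (1), (2), and Lipschitzness,
$$\operatorname{gain}_t(s)\ge-2R_t,\qquad \operatorname{gain}_t(x)\ge\theta V_t-2d(x,X_t).\tag{3}$$

**Probing all scales.** The optimal path may have moved much farther than $R_t$ in anticipation of later tasks. Searching every scale would make the number of queries depend on the aspect ratio. By (3), however, finding a distant optimal path yields a proportionally large gain. Large scales can therefore be searched rarely.

Put $N=(16/\theta)^k$ and $q=\lceil40N/\theta\rceil$. A *probe at scale* $R>0$ is a random state drawn as follows. Choose an integer $j\ge1$ with probability $2^{-j}$. Cover $B(s,2^jR)$ by at most $N$ balls of radius $\theta2^jR/8$, using the doubling property. Return the center of a uniformly chosen ball.

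**Lemma 1 (Probing).** *Let $R>0$, and let $t_0,\dots,t_q$ be fixed rounds, not necessarily distinct, with $R\le R_{t_l}\le2R$ for all $l$. Let $x_0=s$, and let $x_1,\dots,x_q$ be independent probes at scale $R$. Then*
$$\mathbb E\Big[\max_l\operatorname{gain}_{t_l}(x_l)\Big]\ge\theta R/4.$$

*Proof.* Fix $l\ge1$ and write $V=V_{t_l}\ge R$. Call $l$ a *hit* if $d(x_l,X_{t_l})\le\theta V/4$. Take $j$ with $2^{j-1}R\le V<2^jR$. Then $X_{t_l}\in B(s,2^jR)$, so $l$ is a hit with probability $p_l\ge2^{-j}/N\ge R/(2VN)$. By (3), a hit has gain at least $\gamma_l=\theta V/2$.

Let $P=\sum_lp_l$. We have both
$$\sum_lp_l\gamma_l\ge\frac{q\theta R}{4N}\ge10R\qquad\text{and}\qquad\sum_lp_l\gamma_l\ge\frac{\theta RP}2.$$
If there are hits, the largest gain is at least the average of $\gamma_l$ over the hits. Given that $l$ is a hit, the expected number of hits is at most $1+P$. By Jensen's inequality, $l$ contributes at least $p_l\gamma_l/(1+P)$ to the expectation of this average.

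The probability of no hit is at most $e^{-P}\le1/(1+P)$, and $x_0$ always has gain at least $-4R$. The expected maximum is therefore at least
$$\frac{\sum_lp_l\gamma_l-4R}{1+P}\ge\frac{R+\theta RP/4}{1+P}\ge\frac{\theta R}4.\qquad\square$$

Making all the probes in one round gives nearly optimal cost.

**Theorem 2 (Near-optimal cost).** *For $0<\varepsilon\le1$, an algorithm with $(2/\varepsilon)^{O(k)}$ Raw or Relative queries per round satisfies*
$$\mathbb E[\mathrm{ALG}]\le(1+\varepsilon)(\mathrm{OPT}+2\mathbb E[\eta]).$$

*Proof.* Set $\theta=\varepsilon/2$. In round $t$, use the checkpoint $(t-1,s)$, where $s$ is the current position, and use $s$ as the anchor. If $R_t=0$, stay at $s$. This is free and has nonnegative gain.

Otherwise, query $s$ and $q$ probes at scale $R_t$. Choose the queried state $x$ that minimizes $(1-\theta)W_t(x)$ plus its answer. Serve $c_t$ and move to $x$, at cost $W_t(x)$. The gain of $x$ is within $2\delta_t$ of the largest queried gain, whose conditional expectation is nonnegative by Lemma 1.

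The gains of the chosen states telescope to $\mathrm{OPT}-(1-\theta)\mathrm{ALG}$. Hence $(1-\theta)\mathbb E[\mathrm{ALG}]\le\mathrm{OPT}+2\mathbb E[\eta]$. Finally, $1/(1-\theta)\le1+\varepsilon$. $\square$

With one query per round, the probes take $2^{O(k)}$ rounds, and the tasks of those rounds must be served before the answers are complete. The price of this delay is only polylogarithmic in its length.

**Lemma 3 (Short horizons).** *Without predictions, at most $b$ tasks can be served online from a state $s$, returning to $s$ at the end, at expected cost $O(k\log^2(2b))$ times their optimal cost from $s$.*

Appendix A proves this by adapting the multi-embeddings of Bartal and Mendel (2004).

**Theorem 4 (One value per round).** *An algorithm with one Raw or Relative query per round satisfies*
$$\mathbb E[\mathrm{ALG}]\le O(k^3)\,(\mathrm{OPT}+\mathbb E[\eta]).$$

*Proof.* Set $\theta=1/2$. Divide time into blocks of $b=32(q+1)=2^{O(k)}$ rounds, and divide each block into $32$ windows of $q+1$ rounds. The first checkpoint is $(0,s_0)$.

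*The algorithm.* Consider a block that begins with checkpoint $(u,s)$ and with the algorithm at $s$. Let $R$ and $R'$ be the values of $R_t$ in its first and last rounds.

1. Serve the block using Lemma 3, and return to $s$.
2. Meanwhile, if $R>0$, pick a uniformly random window. In its rounds, query $s$ and $q$ probes at scale $R$, one per round, with anchor $s$.
3. Call a complete block *calm* if $0<R'\le2R$. After a calm block, choose the query $(t,x)$ that minimizes $W_t(x)/2$ plus its answer. Make it the new checkpoint and move to $x$. After any other block, keep the checkpoint.

*The checkpoints form a cheap path.* Condition on the history before a block. This determines whether the block is calm. Suppose it is. By Lemma 1, the largest queried gain has expectation at least $R/8$.

An answer in round $t$ estimates $w_t(x)-\kappa_t$, where $\kappa_t=0$ for Raw queries and $\kappa_t=w_t(s)$ for Relative queries. The chosen gain thus falls short of the largest one by at most the variation of $\kappa_t$ in the window plus twice the total error in the block. The sequence $\kappa_t$ is monotone, and by (1) it varies by at most $4R$ over the block. Its expected variation in the random window is at most $R/8$. So the chosen gain plus twice the block's error has nonnegative expectation.

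Let $A_i$ be the value $W_t(x)$ of the $i$th chosen query, and let $\Phi_{\rm last}$ be the value of the final checkpoint. The gains telescope, giving
$$\mathbb E\Big[\tfrac12\sum_iA_i+\Phi_{\rm last}\Big]\le\mathrm{OPT}+2\mathbb E[\eta].\tag{4}$$

*The actual cost.* The tasks of a block have optimal cost at most $R'$ from $s$. Step 1 therefore has conditional expected cost $O(k^3)R'$.

Group the blocks by the checkpoint with which they begin. In a group, every block except the last has $R'=0$ or $R'>2R$. Also, the value $R$ of a block is at least the value $R'$ of the preceding block in its group. Hence the values $R'$ in a group sum to at most $2R+R'$, evaluated at its last block.

If the group ends with the $i$th choice, this sum is at most $4R\le4A_i$, and the move to the new checkpoint costs at most $A_i$. If the group ends at the horizon without a choice, the sum is at most $3R_T=3\Phi_{\rm last}$. Now apply (4). $\square$

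**Interpretation.** Finite subsets of a $j$-dimensional normed space have doubling dimension $O(j)$. One value per round thus gives ratio $O(j^3)$ on all of them, with arbitrary service costs.

## 4 The Tradeoff on General Metrics

Now let $M$ be any space with $n$ states, let $1\le m\le n$, and put $\rho=\log^2(2n/m)$. The algorithm rests on a dichotomy. If the paths that have recently been cheap fit in $m$ small balls, we query all those balls. Otherwise, cheap paths are so plentiful that a small random subspace contains one.

**Attempts.** An *attempt* has a center $s$, a scale $R>0$, and a first round $a$. Put $r=R/12$. For $t\ge a$, let
$$S_t=\{y\in B(s,R):\ c_a,\dots,c_t\text{ can be served from }y\text{ at cost at most }r\}.$$
These sets decrease with $t$. Let $Z_t$ be a maximal subset of $S_t$ with pairwise distances greater than $2r$, chosen by a fixed rule. The attempt *closes* in the first round with $|Z_t|\le m$.

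**Lemma 5 (Sampling a subspace).** *The rounds of an attempt before it closes can be served without queries, starting and ending at $s$, at expected cost $O(\rho R)$. The same holds if the horizon arrives first.*

*Proof.* Call $y\in B(s,R)$ *light* if $|B(y,r)|\le2n/m$. Draw $\lceil2n/m\rceil$ independent uniform states of $M$ and keep the light ones. Let $U$ consist of $s$ and the radius-$r$ balls around the kept states. As long as some kept state lies in $S_t$, serve round $t$ by the algorithm of the Fact on $U$. When none does, return to $s$ and draw again before serving.

The set $U$ has $O((n/m)^2)$ points and diameter at most $3R$. A path of cost at most $r$ from $y$ stays in $B(y,r)$. So the tasks served during one draw have optimal cost at most $R+r$ within $U$. These tasks do not depend on the internal randomness of the algorithm run on $U$. Each draw therefore costs $O(\rho R)$ in expectation.

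Let $t^*$ be the last round to be served, so that $|Z_{t^*}|>m$. The radius-$r$ balls around the points of $Z_{t^*}$ are disjoint. Hence at least $m/2$ of these points are light. Each draw contains such a point with probability at least $1-1/e$, and it is then the last draw. The expected number of draws is less than $2$. $\square$

**Theorem 6 (General metrics).** *With $m$ exact Raw queries per round, an algorithm satisfies*
$$\mathbb E[\mathrm{ALG}]\le O(\log^2(2n/m))\,\mathrm{OPT}.$$

*Proof.* To serve a round *greedily* from $s$, visit a minimizer of $d(s,y)+c_t(y)$ and return. This costs at most $2R_t$. Serve round $1$ greedily, at cost at most $2\,\mathrm{OPT}$. Query $w_1(s_0)$ and take $(1,s_0)$ as the first checkpoint.

*The algorithm.* A *phase* starts from a checkpoint $(u,s)$ of known value $\Phi$. Stay at $s$ for free while $R_t=0$. In the first round with $R_t>0$, set $R=2R_t$. From that round on, run consecutive attempts with center $s$ and the current scale $R$, using Lemma 5. When an attempt closes in round $t$, serve that round greedily and proceed as follows.

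1. If $R_t>R$, set $R\leftarrow2R_t$.
2. Otherwise query $Z_t$. If some $x\in Z_t$ has $w_t(x)\le\Phi-R/4$, move to $x$ and start a new phase from $(t,x)$. If there is no such $x$, the attempt *fails*.
3. After twelve failures at the same scale, double $R$.

*The scale is always justified.* We claim that $R\le2V_t$ at all times. By (2), this holds whenever $R$ is set to $2R_t$. It remains to show that $V_t>R$ just before step 3 doubles $R$.

Suppose not. Then $X$ pays at most $r=R/12$ during one of the twelve failed attempts, say in rounds $a,\dots,t'$. So $X_{a-1}\in S_{t'}$, and by maximality some $x\in Z_{t'}$ is within $2r$ of it. Thus $d(x,X_{t'})\le3r$, and
$$w_{t'}(x)\le\Phi-V_{t'}+3r\le\Phi-R/2+R/4.$$
That attempt would not have failed, which proves the claim.

*The cost.* The phases and attempts are determined by the tasks alone. Within a phase, successive scales at least double, and each scale has at most twelve attempts. A greedy round costs at most $2R$ in step 2, and at most the new scale in step 1. A phase with final scale $R$ therefore has expected cost $O(\rho R)$, including its final move.

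A completed phase lowers the checkpoint value by at least $R/4$. An unfinished phase has $R\le2V_T=2\Phi$. So the final scales sum to at most $4w_1(s_0)\le4\,\mathrm{OPT}$. $\square$

## 5 Lower Bounds

A *request* is a nonempty set $S\subseteq M$, encoded as the task $c(x)=2d(x,S)$. Serving it at the nearest point of $S$ instead of at $x$ never increases the total cost. We may thus assume that online and offline paths visit every requested set.

Exact values can leak the future, so an instance that is hard without predictions may be easy with them. We prevent this by using instances whose optimal path is a shortest path. Such a path can be joined from its starting point at any time, at the same total cost. The value of that point then carries no information.

**Lemma 7 (Geodesic instances).** *For all integers $g,H\ge1$, there is a weighted graph $G$ of diameter $D$, with a source and a sink at distance $D$, and a random sequence of $T_0$ requests ending with $\{\text{sink}\}$, such that:*

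1. *$G$ has $2^{O(gH)}$ vertices and doubling dimension $O(g)$, and $T_0\le g\,2^{O(H)}$.*
2. *Every realization can be served from the source at cost $D$.*
3. *Every online algorithm that starts at the source and has no predictions pays $\Omega(gH^2)\,D$ in expectation.*

**Proof idea.** We follow the recursive scheme of Bubeck et al. (2023). Two parallel routes advance at random, and the one that lags is kept. If the ratio so far is $\mu$, this adds order $\sqrt\mu$ to it. We instead hold a tournament of $g$ stages among $2^g$ routes, which adds order $\sqrt{g\mu}$. After $H$ levels, the ratio has order $gH^2$. Appendix B gives the full construction, including the bounds on dimension and length.

**Theorem 8 (Adaptive queries).** *Consider randomized algorithms with $m$ exact Raw queries per round.*

1. *For $m\le n$, some space with at most $n$ states forces ratio $\Omega(\log^2(2n/m))$.*
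2. *For $m\le2^k$, some space of doubling dimension at most $k$ forces ratio $\Omega((k-\log_2m)^3)$.*

*Proof.* Take $Q=2m(T_0+1)$ copies of $G$ and identify their sources with the initial state $o$. The input consists of independent *cycles* of $T_0+2$ rounds. A cycle first presents one sequence from Lemma 7, with each request replaced by the union of its $Q$ copies. It then requests the sink of a uniformly random copy $\beta$, and finally requests $\{o\}$. The optimal cost is $2D$ per cycle.

Number the rounds of a cycle from $1$, and call the preceding round $0$. After any of the rounds $0,\dots,T_0$, let $x$ be $o$ or a state outside copy $\beta$. From $x$, one must pass through $o$, reach the sink of copy $\beta$, and return to $o$. By property 2, the remaining requests can be served on the way at no extra cost. Hence
$$w_t(x)=d(x,o)+2D\cdot(\text{number of unfinished cycles}).\tag{5}$$
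Values before round $0$ do not depend on this cycle's randomness, since round $0$ requests $\{o\}$.

Fix the algorithm's random bits and all earlier cycles. Consider the *blind execution*, in which every query in rounds $0,\dots,T_0$ is answered by (5). It does not depend on $\beta$. Folding the copies onto $G$ does not increase distances, and it turns this execution into an online algorithm without predictions. Its expected cost is therefore $\Omega(gH^2)D$.

For each sequence from Lemma 7, the blind execution makes at most $Q/2$ queries. With probability at least $1/2$, none of them lies in copy $\beta$ away from $o$. The true execution then agrees with the blind one through round $T_0$. So every cycle costs $\Omega(gH^2)D$ in expectation. Taking many cycles shows that the ratio is $\Omega(gH^2)$.

For part 1, take $g=1$. The space has at most $m\,2^{O(H)}$ states, so we may take $H=\Theta(\log(n/m))$.

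For part 2, take $g=H$. A ball meets each copy in a ball of no larger radius, or not at all. The doubling dimension is thus at most $\log_2Q+O(g)=\log_2m+O(H)$, so we may take $H=\Theta(k-\log_2m)$.

In either part, if no $H\ge1$ fits, the claimed bound is a constant and holds trivially. $\square$

A Relative query can be simulated by two Raw queries, so the same asymptotic bounds hold for both interfaces. Appendix C proves two further limits.

**Proposition 9.** *There are absolute constants $k_0,\varepsilon_0>0$ such that:*

1. *With $m\le n$ fixed landmarks, some space with at most $n$ states and doubling dimension at most $k_0$ forces ratio $\Omega(\log^2(2n/m))$. This holds even if all exact landmark values are revealed in advance.*
2. *For $k\ge k_0$ and $\varepsilon\le\varepsilon_0$, achieving ratio $1+\varepsilon$ on all spaces of doubling dimension at most $k$ requires $(1/\varepsilon)^{\Omega(k)}$ exact Raw queries per round.*

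## 6 Related Work

**Online MTS.** Bubeck et al. (2021) proved the $O(\log^2n)$ upper bound, and Bubeck et al. (2023) matched it. Our lower bound borrows from the latter the recursive parallel routes, the rule of keeping the lagging route, and the use of escape prices. Their theorem already gives the ratio in the case $g=1$ of Lemma 7. The single copies at the ends of our graphs, which keep the dimension bounded, come from the Laakso graph (see Lang and Plaut, 2001).

**Value predictions.** The closest works are Coester et al. (2026), on full tables, and Li et al. (2026), on fixed landmarks. The latter also obtain excess independent of $T$ from exact Raw values at $n-1$ states. Theorem 2 has an error term of the same form as theirs, while their covering term is replaced by $\varepsilon\,\mathrm{OPT}$. Giving cost already paid less weight than estimated remaining cost, as our gain does, is the idea of weighted $A^*$ (Pohl, 1970). Banerjee et al. (2023) and Cabello and Giannopoulos (2024) use distance predictions to search for a fixed target. In MTS, the function being queried changes in every round.

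**Limited information about the future.** Antoniadis et al. (2023) predict the state of an offline solution, and Sadek and Eliáš (2024) reduce how often such predictions are requested. Emek et al. (2011) allow a few arbitrary advice bits per round. Those oracles can point to a good state. A value oracle only evaluates states that the algorithm proposes, and Theorem 8 exploits this difference.

## 7 Conclusion

With $m$ adaptive value queries per round, the optimal randomized ratio on $n$ states is $\Theta(\log^2(2n/m))$. A single query replaces the number of states by the doubling dimension, with optimal ratio $\Theta(k^3)$. We have not optimized constants or running time. Two questions remain open here. The first is whether Theorem 6 extends to noisy or Relative answers. The second is whether the exponent $3$ can be lowered in Euclidean space.

## Appendix A: Proof of the Short-Horizon Bound

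We prove Lemma 3. First suppose that we know a bound $R>0$ on the optimal cost. Put $H=\lceil\log_2(2b)\rceil$ and $r_i=R/2^i$.

**A tree of overlapping balls.** Build a tree of depth $H$ whose nodes have centers in $M$. The root has center $s$. For a node of depth $i<H$ with center $z$, cover $B(z,r_i)$ by at most $4^k$ balls of radius $r_i/4$, each meeting $B(z,r_i)$. Create one child for each of their centers.

A child's center is within $5r_i/4$ of $z$. Two leaves whose lowest common ancestor has depth $i$ thus have centers within $5r_i$ of each other. Define their distance to be $5r_i$. This is an ultrametric of diameter at most $5R$ on at most $4^{kH}$ points.

Give a leaf with center $z$ the service cost $\min_y\{c_t(y)+2d(z,y)\}$, and run the ultrametric algorithm of the Fact. In $M$, follow the centers of its leaves and serve each task by a detour to the minimizing $y$. This costs at most $O(R)$ more than the run on the tree.

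**Lifting the optimum.** Let $X_t$ be an optimal path in $M$. Maintain a root-to-leaf path with centers $z_0,\dots,z_H$ such that $d(X_t,z_i)\le r_i$ for all $i$. The condition for $i=0$ always holds.

When a condition fails, take the least failing $i$. Choose the nodes of depths $j=i,\dots,H$ afresh, so that $d(X_t,z_j)\le r_j/2$. Initialize the path in the same way. Such an update costs at most $10r_i$, and $X$ has moved more than $r_i/2$ since $z_i$ was last chosen. Each depth therefore accounts for movement at most $20R$.

The service cost of the lifted path is at most $R+2br_H\le2R$. So the optimum on the tree is $O(HR)$, and the Fact gives expected cost $O(kH^2R)$. Returning to $s$ at most doubles this.

**Unknown optimum.** Stay at $s$ while the optimum of the tasks seen so far is zero. Afterwards, let $R$ be the least integer power of two that is at least this optimum. Whenever $R$ changes, restart from $s$ before serving the current task. Each run serves tasks of optimal cost at most its own $R$, and these values sum to at most $4\,\mathrm{OPT}$. $\square$

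## Appendix B: Full Construction of the Geodesic Instances

We prove Lemma 7. Put $a_i=5^i$ and $D_i=8a_i$.

### B.1 The graphs

The graph $G_0$ has a source, a sink, and $2^{10^4g}$ midpoints. Each midpoint is joined to both terminals by edges of length $4$.

A *thread* consists of three copies of $G_i$ in series, called its entry, middle, and exit copies. To form $G_{i+1}$, join $2^g$ threads in parallel, and attach one more copy of $G_i$ in series at each end. We take $G=G_H$, which has $2^{O(gH)}$ vertices.

*Folding* all threads onto one does not increase distances. By induction, the terminals of $G_i$ are at distance $D_i$, and every vertex lies on a shortest path between them. So the diameter is $D_i$. Distinct middle copies in $G_{i+1}$ are at distance at least $2D_i=16a_i$.

Call the copies of $G_i$ in $G$ the *$i$-cells*. They meet only at terminals. Because of the single copies at the ends, each vertex lies in at most $2^g+1$ of them. Crossing an $i$-cell takes distance $D_i$, so a ball of radius $r<D_i$ lies in at most $2^{g+1}+1$ of the $i$-cells.

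If $D_{i-1}\le r<D_i$ with $i\ge2$, the ball is thus covered by $2^{O(g)}$ of the $(i-2)$-cells, each of diameter at most $r/5$. If $r<D_1$, it has only $2^{O(g)}$ points. If $r\ge D_H$, use the $(H-1)$-cells. So the doubling dimension is $O(g)$.

### B.2 Scripts and the inductive properties

A *script* on $G_i$ is a finite rooted tree with transition probabilities. Each node carries a request. The root carries $\{\text{source}\}$, and every leaf carries $\{\text{sink}\}$. Some nodes other than the root are *marked*. A *run* is a random walk from the root to a leaf. The online player sees the current node.

For $j\ge1$, the *$j$-game* starts at the root or at a marked node, with the player at any point of that node's request. The player serves the following requests, and pays for movement, until it has served $j$ further marks. There are two other ways to stop:

- The player may *quit* at any moment, even after seeing a request, by paying $(j+2)a_i$.
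- If the run ends before $j$ further marks, the player pays an additional $ja_i$.

We construct scripts with two properties.

**(G)** Every run can be served from the source at cost $D_i$.

**(H)** Every strategy pays at least $a_i$ in expectation in every $1$-game.

Property (H) implies that every $j$-game costs at least $ja_i$ in expectation. To see this, view the play up to the first mark as a $1$-game. If the player quits or the run ends during this play, the $j$-game charges exactly $(j-1)a_i$ more than the $1$-game. Otherwise, the rest costs at least as much as a $(j-1)$-game, and induction applies.

**The base script.** Request all midpoints. Then repeat $10^4g$ times: split the current request into two equal halves, request a uniformly chosen half, and mark this request. Finally request the sink. Property (G) is clear. In any $1$-game, with probability at least $1/2$ the player must move or quit, and either costs at least $3$. This gives (H).

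### B.3 The recursive script

The script on $G_{i+1}$ has five independent parts. They take place in the first single copy, the entry copies, the middle copies, the exit copies, and the last single copy. Its nodes are the revealed histories of the following process.

In parts 1, 2, 4, and 5, we play a run of the level-$i$ script *plainly*. This means that each request is replaced by its union over all copies in use, and only every fifth mark is retained. A *stretch* is the portion of plain play from its beginning, or from a retained mark, to the next retained mark or the end of the run.

Part 3 is a tournament of $g$ stages, with an odd parameter $h$ fixed in B.5. At first all threads are live, and $v$ is the root of the level-$i$ script. A stage proceeds as follows.

1. Split the live threads into two equal *teams*. Give each team its own independent continuation of the walk from $v$.
2. Draw $h$ fair coins, each naming a team. The team named less often is the *favorite*, and the other is the *rival*.
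3. Reveal the coins one at a time. Each coin starts a *heat*, in which the named team's walk advances through ten further marks while the other walk stands still. Every request is the union of the two teams' current requests, placed in their respective middle copies. Only the last request of a heat is marked.
4. If the named walk ends before its ten marks, delete that team by requesting only the other team's current sets. This request is marked, and it ends both the heat and the stage.
5. If all $h$ heats finish without a deletion, delete the rival in the same way, with an unmarked request.

If the rival was deleted, set $v$ to the favorite's current node and go on to the next stage. After stage $g$, continue plainly from $v$ in the one live middle copy. If the favorite was deleted, end part 3 at once with an unmarked request for the sinks of the live middle copies.

### B.4 Verifying the properties

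**Property (G).** Take a thread that is live at the end of part 3. Up to repetitions, its middle copy has received a prefix of a level-$i$ run, followed by the sink. The other four copies along its route have received complete runs. By induction, each copy can be crossed at cost $D_i$ while serving its requests. The total is $D_{i+1}$.

**Property (H).** Write $a=a_i$. In a $1$-game at level $i+1$, quitting costs $15a$ and reaching the end costs $5a$. We show that, from the start of any heat or stretch, the expected payment until the next mark is at least $5a$. This suffices, because the root and every mark are followed by a heat or stretch before any further mark.

Consider a heat. Its coin is fair given the revealed history, since the identity of the favorite is used only after the stage's last heat. With probability $1/2$, the coin names the team whose middle copies contain the player. In that case, fold this team's copies onto $G_i$. Quitting or changing teams costs at least $15a\ge12a$. If the walk ends early, the player must do one of these, and so pays more than $10a$. The player thus pays at least as much as in a level-$i$ $10$-game. Its expected payment is at least $\frac12\cdot10a=5a$.

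For a stretch, use backward induction on the five parts. Fold the copies in use onto $G_i$. Quitting costs $15a\ge7a$. If the run ends early, then either the script ends, which costs $5a$, or the next part begins with a heat or stretch, which costs at least $5a$ in expectation. So the player pays at least as much in expectation as in a level-$i$ $5$-game, namely $5a$.

**Consequence.** Let $\mu_i$ and $\sigma_i$ be the mean and standard deviation of the number of marks in a level-$i$ run. For a player who never quits, apply (H) at the root and at every mark. Only the last of these games incurs the end charge. Hence $\mathbb E[\text{cost}]+a_H\ge(\mu_H+1)a_H$, that is,
$$\mathbb E[\text{cost}]\ge\mu_HD_H/8.\tag{6}$$

### B.5 Counting marks

We prove by induction that
$$\mu_i\ge g\,(100+i/50)^2,\qquad\sigma_i\le\sqrt{g\mu_i}.\tag{7}$$
This holds for $i=0$. For the step, write $\mu=\mu_i\ge10^4g$. Let $h$ be the largest odd integer at most $\mu/(20g)$. Then $h\ge\mu/(25g)$.

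The *main run* of part 3 follows the favorite in every stage played, and then the plain continuation if there is one. It always reaches a leaf. The coins are independent of the walks, so the main run has the law of a level-$i$ run.

Equivalently, we may generate part 3 by drawing the whole main run first. In each stage, we then draw a complete continuation from $v$ for the rival, and finally that stage's coins. The node $v$ is reached at a stopping time. So the rival's continuation, together with the path to $v$, also has the law of a level-$i$ run. For a stage that is not played, define the rival run to be the main run.

Let $\tau_1,\dots,\tau_5$ count the marks of the five level-$i$ runs, using the main run for part 3. They are independent. Let $\Gamma_j$ be the number of heats of stage $j$ that name the rival, minus the number that name the favorite. Put $\Gamma=\sum_j\Gamma_j$.

If favorites are named in $F$ heats altogether, there are $2F+\Gamma$ heats. If no favorite is deleted, the plain continuation adds $\lfloor(\tau_3-10F)/5\rfloor$ marks. If a favorite is deleted, then $10(F-1)\le\tau_3<10F$. In both cases, the number of marks at level $i+1$ is
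$$\frac{\tau_1+\dots+\tau_5}5+\Gamma+\xi,\qquad|\xi|\le5.\tag{8}$$

Let $Y_1,\dots,Y_h$ be the partial sums of the coins of stage $j$, viewed as signs. We always have $|\Gamma_j|\le\max_l|Y_l|$. By Doob's inequality, this maximum has $L^2$ norm at most $2\sqrt h$. Therefore
$$\|\Gamma\|_2\le2g\sqrt h\le\sqrt{g\mu/5}.$$

Let $E_j$ be the event that the main run and the rival run of stage $j$ both have at least $\mu/2$ marks. It is independent of the coins of stage $j$. By Chebyshev's inequality, it fails with probability $p\le8\sigma_i^2/\mu^2\le10^{-3}$.

No walk needs more than $10gh\le\mu/2$ marks during the tournament. So on $E_j$, stage $j$ is played in full and $\Gamma_j=|Y_h|$. Since $\mathbb EY_h^2=h$ and $\mathbb EY_h^4\le3h^2$, Hölder's inequality gives $\mathbb E|Y_h|\ge\sqrt{h/3}$. Thus
$$\mathbb E\Gamma_j\ge(1-p)\sqrt{h/3}-2p\sqrt h\ge\frac{\sqrt h}2,\qquad\mathbb E\Gamma\ge\frac{\sqrt{g\mu}}{10}.$$
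Because $5\le\sqrt{g\mu}/20$, equation (8) yields
$$\mu_{i+1}\ge\mu+\frac{\sqrt{g\mu}}{20}\ge\Big(\sqrt\mu+\frac{\sqrt g}{50}\Big)^2,\qquad
\sigma_{i+1}\le\frac{\sigma_i}{\sqrt5}+\sqrt{\frac{g\mu}5}+5\le\sqrt{g\mu}.$$
This proves (7). Together with (6), it gives property 3 of Lemma 7.

### B.6 The length of the sequence

Let $\lambda_i$ be the largest number of requests from the root or a mark to the next mark or leaf. Then $\lambda_0=2$. At level $i+1$, such an interval contains at most one stretch from each part, one heat, and three extra requests. Hence $\lambda_{i+1}\le35\lambda_i+3$.

By (8) and $|\Gamma|\le gh\le\mu_i/20$, the largest possible number of marks at most doubles at each level. Every level-$H$ run therefore has at most $g\,2^{O(H)}$ requests. Repeat its last request to reach a common length $T_0$. This completes the proof of Lemma 7. $\square$

## Appendix C: Fixed Landmarks and Near-Optimal Ratios

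**Proof of Proposition 9, part 1.** Take $2m$ disjoint copies of the graph $G$ with $g=1$, and join their sources in a path by edges of length $D$. A ball of radius at most $4D$ meets $O(1)$ copies, each in a ball. A larger ball is covered by $O(1)$ balls of half its radius centered at sources. So the doubling dimension is $O(1)$.

Choose one copy uniformly and request its source $o$. Then repeatedly present an independent sequence from Lemma 7 in this copy, followed by $\{o\}$. With probability at least $1/2$, the copy contains no landmark. As in (5), the value at each landmark $x$ is then $d(x,o)$ plus a function of the round number. The whole table is thus independent of the sequences presented.

Each repetition therefore costs the algorithm $\Omega(H^2)D$ in expectation, and costs the optimum $2D$. The space has at most $m\,2^{O(H)}$ states. Choosing $H$ as in Theorem 8 proves the claim. $\square$

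**Proof of Proposition 9, part 2.** Put $\zeta=8\varepsilon$. Let $Y$ be the grid of spacing $\zeta$ in $[0,1]^j$, with the maximum norm. Add an initial state $o$ at distance $1$ from every grid point. For a suitable $j=\Theta(k)$, the doubling dimension is at most $k$ and $|Y|=(1/\varepsilon)^{\Omega(k)}$.

Repeat the following cycle, each time with a fresh uniform $y\in Y$. Round 1 requests $Y$. Round 2 charges $\zeta$ at every state except $y$. Round 3 requests $\{o\}$. The optimum pays $2$ per cycle. An algorithm pays at least $2+\zeta$ unless it serves round 1 at $y$.

In rounds 0 and 1 of a cycle, the value of $x\in Y$ is a known constant plus $\zeta\cdot\mathbf 1[x\ne y]$, and the value of $o$ does not depend on $y$. So the algorithm serves round 1 at $y$ with probability at most $(2m+1)/|Y|$. If this is at most $1/2$, its ratio is at least $1+\zeta/4>1+\varepsilon$. $\square$
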